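\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\jac}{\mathcal{J}}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sol}{Sol}

\title{Differentiating randomized coordinate descent for Lasso-type models\\ without uniqueness or support identification}
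\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a Lasso-type estimator by gradient descent requires the Jacobian of its solution, which is often obtained by differentiating the solver.
For coordinate descent, existing guarantees need a unique solution and iterates whose signs eventually stop changing.
Both properties can fail.
We show that neither is needed when the coordinates are sampled at random.
For every design and all but finitely many regularization parameters, the Jacobians of the Lasso iterates converge almost surely and give the exact derivative of the fitted values.
The expected number of steps with error above $\varepsilon$ is polylogarithmic in $1/\varepsilon$.
The solution path selected by the solver is absolutely continuous, and the limit is its weak Jacobian.
For generic data we also cover the kinks of the path: at \emph{every} regularization parameter, the running average of the Jacobians approaches the Clarke Jacobian, although the Jacobians themselves need not.
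These results include ISTA.
We also remove the uniqueness assumption from the linear rate of the two-stage cyclic algorithm of Bertrand et al.
\end{abstract}

\section{Introduction}

The Lasso \citep{Tibshirani96} and the weighted Lasso \citep{Zou06} are standard estimators for sparse regression, and their accuracy depends on regularization hyperparameters.
One way to choose these is to run gradient descent on a validation criterion.
This requires the Jacobian of the regression coefficients with respect to the hyperparameters.

\citet{Bertrand20} compute this Jacobian by differentiating the updates of cyclic coordinate descent or of ISTA.
Their main result, Proposition~2, states that if the solution is unique, the computed Jacobians converge to the true one, linearly once the support has been identified.
Its proof uses that the iterates eventually have the signs of the solution, so that the Jacobians follow one fixed affine recursion.

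Two situations fall outside this argument.
With repeated or linearly dependent features, the solution can be non-unique on whole intervals of hyperparameters.
\citet{Bertrand20} study this case only numerically, and warn that the solution path might then be discontinuous.
At a kink of the path, the signs can keep changing even though the solution is unique.
In both situations one must analyze a recursion that switches between several affine maps, none of which is a contraction.

We carry out this analysis for randomized coordinate descent and ISTA, and obtain the following results.
\begin{itemize}
\item One quadratic form decreases in expectation along the linear part of the recursion, \textbf{whatever the active set}.
As a consequence, the Jacobians grow at most linearly in root mean square on every problem (Proposition~\ref{prop:stab}).
\item For the Lasso with an \textbf{arbitrary design}, the Jacobians converge for every hyperparameter outside a finite set that depends only on the data.
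The limit is the weak Jacobian of the path selected by the solver (Proposition~\ref{prop:main}).
Outside the same set, the two-stage cyclic algorithm of \citet{Bertrand20} converges linearly without uniqueness (Proposition~\ref{prop:cyclic}).
\item For generic data and \textbf{every hyperparameter}, kinks included, the averaged Jacobians approach the Clarke Jacobian (Proposition~\ref{prop:kink}).
An example shows that the averaging cannot be dropped.
\end{itemize}

\textbf{Notation}
The data are $X\in\R^{n\times p}$, with nonzero columns $X_j$, and $y\in\R^n$.
We put $H=X^\top X/n$ and $c(\beta)=X^\top(y-X\beta)/n$.
The Euclidean norm is $\norm{\cdot}$, and $\norm{x}_M^2=x^\top Mx$ for $M\succeq0$.
Soft-thresholding is $\ST(z,t)=\sign(z)(|z|-t)_+$, with $\sign 0=0$.
For $B\subset\{1,\dots,p\}$, the vector $\delta_{[B]}$ equals $\delta$ on $B$ and zero elsewhere.

\section{Background}

\subsection{Problem setting}

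We consider
\begin{equation}\label{eq:pb}
\min_{\beta\in\R^p}\ \psi(\beta,\lambda)=\frac1{2n}\norm{y-X\beta}^2+\sum_{j=1}^p t_j|\beta_j|,\qquad \lambda\in\R^r .
\end{equation}
The Lasso has $r=1$ and $t_j=t=e^\lambda$.
The weighted Lasso has $r=p$ and $t_j=e^{\lambda_j}$.
The solution set is denoted by $\Sol(\lambda)$.
A vector $\beta$ is a solution if and only if $|c_j(\beta)|\le t_j$ for all $j$, and $c_j(\beta)=t_j\sign\beta_j$ whenever $\beta_j\ne0$.
All solutions $\hbeta$ have the same fit $\phi(\lambda)=X\hbeta$, hence the same $\hat c=c(\hbeta)$ \citep{Tibshirani13}.
We write
\[
E=\{j:|\hat c_j|=t_j\},\qquad m=\dim\ker X_E ,
\]
and set $\sigma_j=\sign\hat c_j$ on $E$ and $\sigma_j=0$ elsewhere.
Every solution is supported in $E$, so the solution is unique if $m=0$.
A solution is \emph{non-degenerate} if its support is all of $E$.

Our solvers use step sizes $1/L_j>0$ and independent, identically distributed, nonempty blocks $B_0,B_1,\dots$ of coordinates.
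With $D=\diag(L_1,\dots,L_p)$, we assume
\begin{equation}\label{eq:sampling}
\Prob(j\in B_k)=\theta\ \text{ for all }j,\qquad H_{B_k,B_k}\preceq D_{B_k,B_k}\ \text{ almost surely.}
\end{equation}
\emph{Randomized coordinate descent} uses one uniformly drawn coordinate and exact minimization: $\theta=1/p$ and $L_j=H_{jj}$.
\emph{ISTA} uses all coordinates: $\theta=1$ and $L_j=\norm{H}_2$.

Let $u_j(\beta)=\ST(\beta_j+c_j(\beta)/L_j,\ t_j/L_j)$ and $s^{(k)}=\sign u(\beta^{(k)})$.
Starting from any $\beta^{(0)}$ that does not depend on $\lambda$, and from $\jac^{(0)}=0\in\R^{p\times r}$, \emph{forward differentiation} sets, for $j\in B_k$,
\begin{align}
\beta_j^{(k+1)}&=u_j(\beta^{(k)}),\label{eq:beta}\\
\jac_{j,:}^{(k+1)}&=|s_j^{(k)}|\Big(\jac^{(k)}_{j,:}-\frac1{L_j}H_{j,:}\jac^{(k)}\Big)-\frac{s_j^{(k)}}{L_j}\nabla_\lambda t_j^\top ,\label{eq:jac}
\end{align}
and leaves the other rows unchanged.
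We write $\cF_k$ for the $\sigma$-field generated by $B_0,\dots,B_{k-1}$, and $\Ex_k$ for $\Ex[\,\cdot\mid\cF_k]$.

With $L_j=H_{jj}$ and the coordinates taken in cyclic order, \eqref{eq:beta}--\eqref{eq:jac} is the forward algorithm of \citet{Bertrand20}.
Their two-stage \emph{implicit forward} algorithm first computes the coefficients, and then runs \eqref{eq:jac} cyclically with the signs frozen.

\subsection{Iterative differentiation (identified support)}

\citet{Bertrand22} extend the result of \citet{Bertrand20} to other separable penalties.
They assume non-degeneracy, which gives finite identification \citep{Klopfenstein20}, and a positive definite Hessian on the support.
\citet{MehmoodOchs22} treat partly smooth penalties under hypotheses of the same kind.
For problem \eqref{eq:pb}, these hypotheses say that $m=0$ and that the support equals $E$.

Non-unique solutions have been studied for smooth problems, where \citet{ArbelMairal22} differentiate the point selected by a gradient flow.
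Derivatives of a randomized solver, stochastic gradient descent, are analyzed by \citet{Iutzeler24} in the smooth, strongly convex case.

\subsection{Iterative differentiation (contractions)}

The closest results that avoid identification are those of \citet{Bolte22}, whose rates were improved by \citet{Grazzi24}.
If the iteration is a contraction, its derivatives converge for almost every hyperparameter.
At the remaining points they approach a conservative Jacobian, which may be larger than the Clarke Jacobian \citep{Clarke83}.
This covers ISTA when $m=0$.

An iteration with several fixed points is not a contraction in any norm.
Coordinate descent has a further difficulty.
The linear parts of \eqref{eq:jac} for $s_j=0$ and for $s_j\neq0$ are two projections with the same kernel.
Their ranges differ unless $X_j$ is orthogonal to all other columns, and in that case of different ranges no inner product makes both nonexpansive.

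\section{Hypergradients without support identification}

\subsection{Stability}

Although a single update can expand a given Euclidean norm, there is a norm that the updates do not expand on average.
Define
\[
V(x)=\norm{x}_H^2+\norm{x}_D^2 .
\]
\begin{lemma}\label{lem:energy}
Let $x,\delta\in\R^p$ be $\cF_k$-measurable. Then
\begin{equation}\label{eq:energy}
\Ex_kV(x+\delta_{[B_k]})\le V(x)-2\theta\norm{x}_H^2+2\theta\langle x+\delta,\ D\delta+Hx\rangle ,
\end{equation}
with equality for randomized coordinate descent.
\end{lemma}
For the linear part of \eqref{eq:jac}, an inactive coordinate has $(x+\delta)_j=0$ and an active one has $(D\delta+Hx)_j=0$.
The last term of \eqref{eq:energy} therefore vanishes for every active set.
The form of $V$ is modeled on the potential ``objective gap plus squared distance'', which \citet{Nesterov12} and \citet{LuXiao15} use to compare an iterate with a minimizer.

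\begin{mdframed}[linewidth=0.5pt]
\begin{proposition}\label{prop:stab}
Consider the Lasso or the weighted Lasso, with any $X$, $y$ and $\lambda$.
For $a\in\R^r$, let $\dot t_j=\langle\nabla_\lambda t_j,a\rangle$. Then for all $k$,
\[
\Ex V(\jac^{(k)}a)\le 2(\theta pk)^2\max_j \dot t_j^{\,2}/L_j .
\]
\end{proposition}
\end{mdframed}
Lemma~\ref{lem:energy} and Proposition~\ref{prop:stab} are proved in Appendix~\ref{app:stab}.

\subsection{The Lasso with an arbitrary design}

For $s\in\{-1,0,1\}^p$, let $\mathcal P_s$ be the polyhedron of pairs $(t,\beta)$ such that
\begin{equation}\label{eq:Ps}
\norm{c(\beta)}_\infty\le t,\qquad \beta_j=0\ \text{ if }s_j=0,\qquad s_j\beta_j\ge0\ \text{ and }\ c_j(\beta)=ts_j\ \text{ if }s_j\ne0 .
\end{equation}
Its projection $T_s$ on the $t$-axis is a closed interval, possibly empty.
Let $N$ consist of $0$ and the finite endpoints of all the $T_s$. Put
\[
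\cN=\{\lambda:e^\lambda\in N\},\qquad \Delta(\lambda)=\min\{1,\dist(e^\lambda,N)\},\qquad \ell(\lambda)=1+\log\frac1{\Delta(\lambda)} .
\]
The set $\cN$ is finite and depends only on $(X,y)$.
We now state our main result.

\begin{mdframed}[linewidth=0.5pt]
\begin{proposition}\label{prop:main}
Consider the Lasso with arbitrary $X$ and $y$, a solver satisfying \eqref{eq:sampling}, and a compact interval $I$ of positive length.
There is a constant $C$, depending only on $X$, $y$, $\beta^{(0)}$, $I$ and the solver, for which the following holds.
\begin{enumerate}
\item[(i)] At every $\lambda\in I\setminus\cN$, the fit $\phi$ is differentiable and
\[
\Ex\sum_{k\ge0}\norm{\jac^{(k+1)}-\jac^{(k)}}\le C\,\ell(\lambda)^2 .
\]
Thus $\jac^{(k)}$ converges almost surely and in mean. Its limit satisfies $X\jac^{(\infty)}=\phi'(\lambda)$.
\item[(ii)] For every $\lambda\in I\setminus\cN$ and $\varepsilon\in(0,1]$, with $m=\dim\ker X_E$,
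\[
\Ex\,\#\big\{k\ge0:\norm{X\jac^{(k)}-\phi'(\lambda)}>\varepsilon\big\}
\le C\Big(\ell(\lambda)+\log^{m+1}\frac{e\,\ell(\lambda)}{\varepsilon}\Big).
\]
\item[(iii)] Use the same blocks for all $\lambda$.
Almost surely, the maps $\lambda\mapsto\beta^{(k)}(\lambda)$ converge uniformly on $I$ to an absolutely continuous map $\beta^{(\infty)}$, with $\beta^{(\infty)}(\lambda)\in\Sol(\lambda)$ for every $\lambda\in I$.
Moreover, $\jac^{(k)}$ converges to the weak Jacobian of $\beta^{(\infty)}$, in $L^1(I)$ and almost everywhere.
\end{enumerate}
\end{proposition}
\end{mdframed}
The proof is given in Appendices~\ref{app:geom}--\ref{app:main}.
It has two main steps.
First, near any solution, all the updates \eqref{eq:jac} that can occur share a fixed vector.
Second, the distance to that vector is controlled under arbitrary switching of the active set.
For the second step we prove a stochastic counterpart of the moment bounds of \citet{GunturkThao19} for products of relaxed projections.

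\begin{remark}\emph{Hypergradients.}
Let $\mathcal C$ be a continuously differentiable criterion, such as a held-out loss.
By (iii), $\lambda\mapsto\mathcal C(\beta^{(\infty)}(\lambda))$ is absolutely continuous, and $\jac^{(k)\top}\nabla\mathcal C(\beta^{(k)})$ converges to its derivative in $L^1(I)$ and almost everywhere.
So non-uniqueness does not make the outer objective discontinuous.
Backward differentiation computes the same product and has the same guarantee.
\end{remark}

\begin{remark}\emph{Rates.}
The count in (ii) starts at $k=0$, so it includes the phase before any identification.
For $m=0$ the convergence is linear, by Proposition~\ref{prop:kink}(ii) below.
For $m\ge1$, (ii) bounds the number of inaccurate steps but not the time of the last one, and we do not claim a linear rate.
\end{remark}

The common fixed vector also applies to the cyclic algorithms.
Let $P_j=\mathrm{Id}-X_jX_j^\top/\norm{X_j}^2$.
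For $A=\{j_1<\dots<j_h\}$, let $C_A$ be the norm of $P_{j_h}\cdots P_{j_1}$ restricted to the column span of $X_A$.

\begin{mdframed}[linewidth=0.5pt]
\begin{proposition}\label{prop:cyclic}
Consider the Lasso with arbitrary $X$ and $y$, and a compact interval $I$.
There is $c_*>0$ such that the following holds for all $\lambda\in I\setminus\cN$.
Run one cyclic epoch from a point whose objective gap is at most $c_*\Delta(\lambda)^2$, and let $A$ be the support of the result.
Freeze its signs and run \eqref{eq:jac} cyclically from any $\jac^{(0)}$ supported in $A$.
Then $C_A<1$, the Jacobians converge linearly, and after $k$ epochs
\[
\norm{X\jac^{(k)}-\phi'(\lambda)}\le C_A^k\,\norm{X\jac^{(0)}-\phi'(\lambda)} .
\]
\end{proposition}
\end{mdframed}
The proof is in Appendix~\ref{app:cyclic}.
The matrix $X_A$ may be rank deficient, and $A$ need not be the support of any solution.
When $A$ is the support of a unique solution, $C_A$ is the constant of \citet[Prop.~2]{Bertrand20}.
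The proposition also covers cyclic forward differentiation whenever its signs eventually stop changing, since it then runs the same recursion.

\subsection{Link with the Clarke Jacobian}

We now allow $\lambda$ to be a kink, and we treat both estimators.
Assume $m=0$, and let $S$ be the support of the solution.
For $S\subset A\subset E$, let $\beta^A(\lambda')$ be the vector supported in $A$ with
\[
\beta^A_A(\lambda')=H_{A,A}^{-1}\big(X_A^\top y/n-\sigma_A\odot t_A(\lambda')\big).
\]
Its Jacobian $\hat\jac^A$ at $\lambda$ is the output of implicit differentiation on the set $A$.
Let $\bar\jac^{(k)}=\frac1k\sum_{i<k}\jac^{(i)}$.

\begin{mdframed}[linewidth=0.5pt]
\begin{proposition}\label{prop:kink}
Consider the Lasso or the weighted Lasso at a point $\lambda$ with $m=0$, and a solver satisfying \eqref{eq:sampling}.
\begin{enumerate}
\item[(i)] $\sup_k\Ex\norm{\jac^{(k)}}<\infty$.
\item[(ii)] If the solution has a Jacobian $\hat\jac$ at $\lambda$, then $\Ex\norm{\jac^{(k)}-\hat\jac}\le C\rho^k$ for some $C$ and $\rho<1$, even if the solution is degenerate.
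\item[(iii)] Almost surely, $(\bar\jac^{(k)})$ is bounded, and each cluster point $\bar\jac$ satisfies
\begin{equation}\label{eq:ball}
\big\langle X(\bar\jac-\hat\jac^S)a,\ X(\bar\jac-\hat\jac^E)a\big\rangle\le0\qquad\text{for all }a\in\R^r .
\end{equation}
If $|E\setminus S|\le1$, then $\bar\jac$ belongs to the Clarke Jacobian of the solution at $\lambda$, which is the segment $[\hat\jac^S,\hat\jac^E]$.
\end{enumerate}
For the Lasso and Lebesgue-almost every $(X,y)$, the conditions $m=0$ and $|E\setminus S|\le1$ hold at \emph{every} $\lambda\in\R$.
\end{proposition}
\end{mdframed}
The proof is in Appendix~\ref{app:kink}.
Inequality \eqref{eq:ball} says that $X\bar\jac a$ lies in the ball with diameter $[X\hat\jac^Sa,X\hat\jac^Ea]$.

\section{A worked example}

We give a strongly convex Lasso on which, almost surely, randomized coordinate descent never identifies the support and $\jac^{(k)}$ does not approach the Clarke Jacobian.
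Hence the average in Proposition~\ref{prop:kink}(iii) cannot be replaced by the last iterate.

\textbf{Data.}
Take $n=p=3$ and $\lambda=0$.
Let $H$ have unit diagonal and off-diagonal entries $1/2$.
Choose $y$ so that $c(\hbeta)=(1,1,1)$ at $\hbeta=(3,3,0)$.
Then $S=\{1,2\}$, $E=\{1,2,3\}$, $\hat\jac^S=-(\frac23,\frac23,0)$ and $\hat\jac^E=-(\frac12,\frac12,\frac12)$.
Start with $d=\beta-\hbeta=(1,2,0)$.
As long as $\norm d_\infty\le2$, the three updates are
\[
d_1\leftarrow-\tfrac12(d_2+d_3),\qquad d_2\leftarrow-\tfrac12(d_1+d_3),\qquad d_3\leftarrow\big(-\tfrac12(d_1+d_2)\big)_+ ,
\]
and they preserve this bound.

\textbf{The solver does not terminate.}
We claim that $d_1,d_2\neq0$ and that $d_1,d_2,d_3$ have distinct $2$-adic absolute values at all times.
This is true initially.
An update either sets $d_3=0$, or produces an entry whose $2$-adic absolute value is twice the larger of the other two.
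Both operations preserve the claim.

\textbf{The support changes infinitely often.}
The word $(3,1,2,3,1,3)$ always contains an active update of coordinate $3$.
Indeed, if the first two such updates are inactive, then after the second one $d=(h,-h/2,0)$ with $h>0$.
Updating coordinate $1$ gives $d_1+d_2=-h/4<0$, so the third is active.

Eleven consecutive sweeps $(1,2,3)$ always contain an inactive update of coordinate $3$.
Otherwise each sweep maps $(d_2,d_3)$ to $((d_2-d_3)/4,\ (d_2+3d_3)/8)$.
The values $w_1,\dots,w_{11}>0$ of $d_3$ after the sweeps then satisfy $8w_{i+2}=5w_{i+1}-w_i$.
The ratios $\varrho_i=w_{i+1}/w_i$ obey $\varrho_2<5/8$ and
\[
\varrho_{i+1}-\varrho_i=\tfrac58-\varrho_i-\tfrac1{8\varrho_i}\le\tfrac58-\tfrac1{\sqrt2}<-0.08 .
\]
This gives $\varrho_{10}<0$, a contradiction.
Almost surely, both words occur infinitely often.

\textbf{The Jacobians do not approach the segment.}
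Suppose that $\dist(\jac^{(k)},[\hat\jac^S,\hat\jac^E])\to0$ along such a run.
Then $(H\jac^{(k)})_1\to-1$, so the increments of $\jac_3^{(k)}$ tend to zero.
After an inactive update of coordinate $3$ we have $\jac_3=0$.
After an active one we have $(H\jac)_3=-1$.
On the segment this equation holds only at $\hat\jac^E$, so $\jac_3\to-1/2$ along the active updates.
Since the two kinds of update alternate infinitely often, the increments of $\jac_3^{(k)}$ cannot tend to zero.

\section*{Conclusion}

With random sampling of the coordinates, the differentiated recursion has a Lyapunov function that does not depend on the active set.
This replaces support identification in the analysis.
It gives convergence for the Lasso with any design outside a finite set of hyperparameters, and Clarke Jacobians at every hyperparameter for generic data.
Our results do not cover cyclic forward differentiation while the signs keep changing, and they leave open a linear rate for randomized forward differentiation when $m\ge1$.
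The constants in Propositions~\ref{prop:main}--\ref{prop:kink} involve Hoffman constants of the design and can be large.

\appendix

\section{Proofs}

The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line.
In Appendices~\ref{app:geom}--\ref{app:cyclic} they are uniform in $\lambda\in I$.
In Appendix~\ref{app:kink} they may depend on $\lambda$.
Note that \eqref{eq:sampling} implies $\theta p\ge1$ and $H_{jj}\le L_j$, hence $H\preceq pD$.

We use the bound of \citet{Hoffman52}: the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, and the constant depends only on the constraint matrix.

\subsection{Proof of Lemma~\ref{lem:energy} and Proposition~\ref{prop:stab}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
By \eqref{eq:sampling},
\begin{equation}\label{eq:two}
\begin{aligned}
\Ex_k\norm{x+\delta_{[B_k]}}_H^2&\le\norm x_H^2+\theta\big(2\delta^\top Hx+\norm\delta_D^2\big),\\
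\Ex_k\norm{x+\delta_{[B_k]}}_D^2&=\norm x_D^2+\theta\big(2\delta^\top Dx+\norm\delta_D^2\big).
\end{aligned}
\end{equation}
The first line is an equality for single coordinates with $L_j=H_{jj}$.
Add the two lines and use $\delta^\top Hx+\delta^\top Dx+\norm\delta_D^2=\langle x+\delta,D\delta+Hx\rangle-\norm x_H^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Write $x_k=\jac^{(k)}a$ and $s=s^{(k)}$.
Then $x_{k+1}=x_k+\delta_{[B_k]}$, where $\delta$ is $\cF_k$-measurable and
\[
(x_k+\delta)_j=0\ \text{ if }s_j=0,\qquad (D\delta+Hx_k)_j=-s_j\dot t_j\ \text{ if }s_j\ne0 .
\]
Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:forced}
\Ex_kV(x_{k+1})\le V(x_k)-2\theta\norm{x_k}_H^2-2\theta\sum_js_j\dot t_j\,(x_k+\delta)_j .
\end{equation}
Let $\gamma=\max_j|\dot t_j|/\sqrt{L_j}$.
Since $|(Hx)_j|\le\sqrt{L_j}\norm x_H$, we have
\[
\sqrt{L_j}\,|(x_k+\delta)_j|\le\norm{x_k}_D+\norm{x_k}_H+\gamma\le\sqrt{2V(x_k)}+\gamma .
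\]
Therefore
\begin{equation}\label{eq:drift}
\Ex_kV(x_{k+1})\le V(x_k)-2\theta\norm{x_k}_H^2+2\theta p\gamma\big(\sqrt{2V(x_k)}+\gamma\big).
\end{equation}
By Jensen's inequality and $\theta p\ge1$, it follows that $\sqrt{\Ex V(x_{k+1})}\le\sqrt{\Ex V(x_k)}+\sqrt2\,\theta p\gamma$.
Since $x_0=0$, the claim follows.
\end{proof}

\subsection{The iterates and the common fixed vector}\label{app:geom}

Let $g(\beta)=\psi(\beta,\lambda)-\min\psi(\cdot,\lambda)$ and $g_k=g(\beta^{(k)})$.
The next lemma combines standard arguments \citep{Bolte17,RichtarikTakac14}.
We include the proof because we need uniform constants.

\begin{lemma}\label{lem:iter}
For the Lasso, uniformly in $\lambda\in I$, and for the weighted Lasso at a fixed $\lambda$,
\begin{gather*}
\dist(\beta,\Sol(\lambda))\le C\big(\sqrt{g(\beta)}+g(\beta)\big)\quad\text{for all }\beta,\\
g_{k+1}\le g_k-\tfrac12\norm{\beta^{(k+1)}-\beta^{(k)}}_D^2,\qquad
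\Ex_kg_{k+1}\le\rho g_k,\qquad
\Ex_k\sum_{i\ge k}\norm{\beta^{(i+1)}-\beta^{(i)}}\le C\sqrt{g_k}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $\hbeta$ be a solution, $d=\beta-\hbeta$ and $\Pi(\beta)=\sum_jt_j|\beta_j|$.
Then
\[
g(\beta)=\tfrac12\norm d_H^2+\Pi(\beta)-\Pi(\hbeta)-\hat c^\top d .
\]
Since $\hat c\in\partial\Pi(\hbeta)$, we get $\norm d_H^2\le2g(\beta)$.
Since $\norm{y-X\hbeta}\le\norm y$, we also get $\Pi(\beta)-\Pi(\hbeta)\le g(\beta)+\norm y\norm d_H/\sqrt n$.
The first claim now follows from Hoffman's bound for the polyhedron
\[
\Sol(\lambda)=\{\beta:X\beta=X\hbeta,\ \Pi(\beta)\le\Pi(\hbeta)\}.
\]
For the Lasso, its constraint matrix is independent of $\lambda$ once the last constraint is divided by $t$.

Next let $\beta=\beta^{(k)}$ and $\mu_j(h)=-c_j(\beta)h+\frac12L_jh^2+t_j(|\beta_j+h|-|\beta_j|)$.
This function is minimized at $h_j^*=u_j(\beta)-\beta_j$, and strong convexity gives $\mu_j(h_j^*)\le-\frac12L_j(h_j^*)^2$.
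By \eqref{eq:sampling}, $g_{k+1}\le g_k+\sum_{j\in B_k}\mu_j(h_j^*)$, which proves the second claim.
In particular $g_k\le g_0\le C$, so $\dist(\beta^{(k)},\Sol(\lambda))\le C\sqrt{g_k}$.

Let $\hbeta$ be the solution nearest to $\beta$, and $h=\alpha(\hbeta-\beta)$ with $\alpha\in(0,1]$. By convexity,
\[
\sum_j\mu_j(h_j^*)\le\sum_j\mu_j(h_j)\le g(\beta+h)-g_k+\tfrac12\norm h_D^2\le-(\alpha-C\alpha^2)g_k .
\]
A small fixed $\alpha$ gives the third claim.
The fourth follows by summing the bounds $\Ex_k\sqrt{g_i}\le\rho^{(i-k)/2}\sqrt{g_k}$.
\end{proof}

\begin{lemma}\label{lem:fixed}
For the Lasso, $\phi$ is differentiable outside $\cN$, and there is $c_0>0$ with the following property.
For $\lambda\in I\setminus\cN$ and $\hbeta\in\Sol(\lambda)$, there is a vector $x^*$, depending measurably on $\hbeta$, with $\norm{x^*}\le C$ and $Xx^*=\phi'(\lambda)$.
Whenever $\norm{\beta-\hbeta}\le c_0\Delta(\lambda)$, it satisfies, for every $j$,
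\begin{equation}\label{eq:fixed}
u_j(\beta)=0\ \Rightarrow\ x^*_j=0,\qquad
u_j(\beta)\ne0\ \Rightarrow\ j\in E\ \text{ and }\ (Hx^*)_j=-t\sign u_j(\beta).
\end{equation}
\end{lemma}
\begin{proof}
For $t>0$, a vector $\beta$ is a solution if and only if $(t,\beta)$ belongs to some $\mathcal P_s$.
Let $\Omega$ be one of the finitely many components of $(0,\infty)\setminus N$.
Each $T_s$ either contains $\Omega$ or is disjoint from it, and at least one contains it.

\emph{Slopes.}
Suppose $T_s\supset\Omega$.
Interpolating between points of $\mathcal P_s$ shows that the fit is affine in $t$ on $\Omega$.
Its slope equals $Xx^s$ for a vector $x^s$ supported in the support of $s$.
Fix one such vector for each pair $(s,\Omega)$.

The functions $t\pm\hat c_j$ are affine and nonnegative on $\Omega$.
Each of them is therefore either identically zero or at least $c_1\Delta$, where $c_1>0$ depends only on $(X,y)$.
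So $E$ and $\sigma$ are constant on $\Omega$, and $|\hat c_j|\le t-c_1\Delta$ for $j\notin E$.
Differentiating $\hat c_j=\sigma_jt$ gives $(Hx^s)_j=-\sigma_j$ for $j\in E$.

\emph{The large coefficients suffice.}
Let $t=e^\lambda\in\Omega$.
Set $s_j=\sign\hbeta_j$ if $|\hbeta_j|>c_2\Delta$, and $s_j=0$ otherwise.
Then $(t,\hbeta)$ violates the constraints \eqref{eq:Ps} by at most $c_2\Delta\le c_2$.
For an infeasible linear system, the largest violation is bounded below by a positive constant, because minimizing it is a linear program.
Hence $\mathcal P_s\ne\emptyset$ if $c_2=c_2(X,y)$ is small enough.
After decreasing $c_2$ further, Hoffman's bound gives $\dist(t,T_s)<\Delta$.
The endpoints of $T_s$ lie in $N$, so $t\in T_s$, and thus $T_s\supset\Omega$.
We take $x^*=tx^s$.

\emph{Signs near $\hbeta$.}
The map $z_j(\beta)=L_j\beta_j+c_j(\beta)$ is Lipschitz, and $u_j=\ST(z_j,t)/L_j$.
At $\hbeta$ we have $|z_j|\le t-c_1\Delta$ for $j\notin E$, and $\sigma_jz_j=t+L_j|\hbeta_j|$ for $j\in E$.
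Also $t\ge\Delta$, because $0\in N$.
So for small $c_0$ and $\norm{\beta-\hbeta}\le c_0\Delta$, the sign of $u_j(\beta)$ is zero outside $E$, lies in $\{0,\sigma_j\}$ on $E$, and equals $\sigma_j$ on the support of $s$.
This gives \eqref{eq:fixed}.
\end{proof}

\subsection{The switched linear recursion}\label{app:switch}

When \eqref{eq:fixed} holds at $\beta^{(k)}$, the error $e_k=\jac^{(k)}-x^*$ satisfies
\begin{equation}\label{eq:hom}
e_{k+1}=e_k+\delta_{[B_k]},\qquad
\delta_j=\begin{cases}-(e_k)_j,&j\in R_k,\\-(He_k)_j/L_j,&j\notin R_k.\end{cases}
\end{equation}
Here $R_k=\{j:s_j^{(k)}=0\}$ is $\cF_k$-measurable and contains $E^c$.
Define
\[
K(R)=\{v:Xv=0,\ v_R=0\},\qquad \cK=\{K(R):R\supset E^c\}.
\]
The family $\cK$ is finite and closed under intersection, and its members have dimension at most $m$.
Let $d_K$ be the distance to the subspace $K$ in the Euclidean norm
\[
|x|^2=V(x)-\tfrac1{2p}\norm x_H^2 .
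\]

\begin{lemma}\label{lem:diss}
Under \eqref{eq:hom}, put $K_k=K(R_k)$ and $r_k=d_{K_k}(e_k)$.
Then $\norm{Xe_k}+\norm{e_{k+1}-e_k}\le Cr_k$.
Moreover, there is $\kappa>0$ such that, for each $K\in\cK$,
\begin{equation}\label{eq:fejer}
\Ex_k\,d_K(e_{k+1})^2\le d_K(e_k)^2-\kappa r_k^2\qquad\text{on the event }\{K\subset K_k\}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $R$, the linear map $e\mapsto\delta$ has kernel $K(R)$.
Indeed, $\delta=0$ implies $e_R=0$ and $e^\top He=0$, and the converse is clear.
So $\norm\delta_D$ and $r_k$ are comparable, uniformly over the finitely many sets $R$.
Together with $K_k\subset\ker X$, this gives the first claim.

Combine the two lines of \eqref{eq:two} with weights $1-\frac1{2p}$ and $1$.
Since $\langle e_k+\delta,D\delta+He_k\rangle=0$,
\[
\Ex_k|e_{k+1}|^2-|e_k|^2\le-2\theta\norm{e_k}_H^2-\tfrac\theta{2p}\big(2\delta^\top He_k+\norm\delta_D^2\big)\le-\tfrac\theta{4p}\norm\delta_D^2 .
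\]
The last step uses $-2\delta^\top He_k\le\frac12\norm\delta_D^2+2p\norm{e_k}_H^2$, which follows from $H\preceq pD$.
Subtracting a vector of $K_k$ from $e_k$ does not change $\delta$.
Subtracting the point of $K$ nearest to $e_k$ therefore gives \eqref{eq:fejer}.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $(e_k,K_k)$ be any adapted process in $\R^p\times\cK$ that satisfies \eqref{eq:fejer} with $r_k=d_{K_k}(e_k)$.
Then for all $q\in(0,1]$,
\[
\Ex_0\sum_{k\ge0}r_k^q\le Cq^{-m-1}|e_0|^q ,
\]
where $C$ depends only on $\cK$, $\kappa$ and the norm.
\end{lemma}
\begin{proof}
Positive semidefinite quadratic forms with the same kernel are comparable.
So there is $M\ge1$ such that
\begin{equation}\label{eq:reg}
d_{K\cap K'}^2\le M(d_K^2+d_{K'}^2)\qquad\text{for all }K,K'\in\cK\cup\{\R^p\}.
\end{equation}
We prove the following statement by descending induction on $\dim K$: if $K\in\cK$ is contained in every $K_k$, then
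\begin{equation}\label{eq:ind}
\Ex_0\sum_{k\ge0}r_k^q\le Cq^{\dim K-m-1}d_K(e_0)^q .
\end{equation}
The lemma is the case $K=\{0\}$.
Put $Q_{-1}=\R^p$ and $Q_k=K_0\cap\dots\cap K_k$.
Let $T=\inf\{k\ge0:Q_k=K\}$, which is a possibly infinite stopping time.
We call the steps $k\le T$ a \emph{round}.

\emph{Cost of a round.}
For $K'\in\cK$ with $K'\supsetneq K$, let $T_{K'}$ be the first $k$ such that $K'\not\subset K_k$.
Replacing $(e_k,K_k)$ by $(0,K')$ for $k\ge T_{K'}$ preserves \eqref{eq:fejer}.
The induction hypothesis and $d_{K'}\le d_K$ then give
\[
\Ex_0\sum_{k<T_{K'}}r_k^q\le Cq^{\dim K-m}d_K(e_0)^q .
\]
Every $k<T$ satisfies $k<T_{K'}$ for $K'=Q_k$.
If no such $K'$ exists, which is the base case, then $T=0$.

For the last step of the round, $r_T\le d_K(e_T)$, and $d_K(e_k)^2$ is a nonnegative supermartingale.
Hence $\Ex_0[r_T^q;\,T<\infty]\le d_K(e_0)^q$.
Summing over $K'$, we obtain
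\begin{equation}\label{eq:cost}
\Ex_0\sum_{k\le T}r_k^q\le Cq^{\dim K-m}d_K(e_0)^q .
\end{equation}

\emph{A completed round contracts.}
Let $Z=\Ex_0[d_K(e_{T+1})^2;\,T<\infty]$ and $W=\Ex_0\sum_{k\le T}r_k^2$.
Optional stopping in \eqref{eq:fejer} and Fatou's lemma give $Z+\kappa W\le d_K(e_0)^2$.

Now let $\Phi_k=M^{\dim Q_{k-1}}d_{Q_{k-1}}(e_k)^2$, so that $\Phi_0=0$.
The subspace $Q_k$ is $\cF_k$-measurable and contained in $K_k$, so \eqref{eq:fejer} gives
\[
\Ex_k\Phi_{k+1}\le M^{\dim Q_k}d_{Q_k}(e_k)^2\le\Phi_k+M^pr_k^2 .
\]
The second inequality is immediate if $Q_k=Q_{k-1}$.
Otherwise the dimension drops, and it follows from \eqref{eq:reg}.
Optional stopping now gives $Z\le M^pW$.
Therefore $Z\le\nu\,d_K(e_0)^2$, where $\nu=(1+\kappa M^{-p})^{-1}<1$.
By Jensen's inequality,
\[
\Ex_0[d_K(e_{T+1})^q;\,T<\infty]\le\nu^{q/2}d_K(e_0)^q .
\]

\emph{Summing over rounds.}
Start a new round at time $T+1$, and repeat.
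The expected cost of round number $i\ge0$ is at most $\nu^{iq/2}$ times the right-hand side of \eqref{eq:cost}.
Since $\sum_{i\ge0}\nu^{iq/2}\le2/(q(1-\nu))$, this proves \eqref{eq:ind}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Fix $\lambda\in I\setminus\cN$, and write $\Delta=\Delta(\lambda)$ and $\ell=\ell(\lambda)$.
By Lemma~\ref{lem:iter}, there is $c_3>0$ such that $g_k\le c_3\Delta^2$ implies
\begin{equation}\label{eq:close}
\dist(\beta^{(k)},\Sol(\lambda))\le\tfrac12c_0\Delta,\qquad
\Ex_k\sum_{i\ge k}\norm{\beta^{(i+1)}-\beta^{(i)}}\le\tfrac14c_0\Delta .
\end{equation}

\emph{Initial phase.}
Let $\tau_1$ be the first $k$ with $g_k\le c_3\Delta^2$.
The gap is nonincreasing, so \eqref{eq:close} holds at all times $k\ge\tau_1$.
Markov's inequality gives $\Prob(\tau_1>k)\le\min\{1,C\rho^k\Delta^{-2}\}$, hence $\Ex\tau_1\le C\ell$.
By the Cauchy--Schwarz inequality and Proposition~\ref{prop:stab},
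\[
\Ex\sum_{k<\tau_1}\big(1+\norm{\jac^{(k)}}\big)\le C\sum_{k\ge0}(1+k)\,\Prob(\tau_1>k)^{1/2}\le C\ell^2 .
\]
Each increment of $\jac^{(k)}$ is at most $C(1+\norm{\jac^{(k)}})$, and so is the drift in \eqref{eq:drift}.
Summing up to $\tau_1$ and using Fatou's lemma, we get
\begin{equation}\label{eq:init}
\Ex\sum_{k<\tau_1}\norm{\jac^{(k+1)}-\jac^{(k)}}\le C\ell^2,\qquad \Ex V(\jac^{(\tau_1)})\le C\ell^2 .
\end{equation}

\emph{Later phases.}
On $\{\tau_i<\infty\}$, let $\tau_{i+1}$ be the first $k>\tau_i$ with $\norm{\beta^{(k)}-\beta^{(\tau_i)}}>c_0\Delta/2$.
It is infinite if there is no such $k$, or if $\tau_i=\infty$.
By \eqref{eq:close} and Markov's inequality, $\Prob(\tau_i<\infty)\le2^{1-i}$.

Let $x_i^*$ be the vector given by Lemma~\ref{lem:fixed} for the solution nearest to $\beta^{(\tau_i)}$.
It is $\cF_{\tau_i}$-measurable.
For $\tau_i\le k<\tau_{i+1}$, the iterate $\beta^{(k)}$ is within $c_0\Delta$ of that solution.
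So at these steps $\jac^{(k)}-x_i^*$ follows \eqref{eq:hom}, and $V(\jac^{(k)}-x_i^*)$ is a supermartingale by Lemma~\ref{lem:energy}.
Let
\[
v_i=\Ex\big[V(\jac^{(\tau_i)}-x_i^*);\,\tau_i<\infty\big]^{1/2}.
\]
Optional stopping and $\norm{x_{i+1}^*-x_i^*}\le C$ give $v_{i+1}\le v_i+C$.
With \eqref{eq:init}, this yields $v_i\le Ci\ell$.

Apply Lemma~\ref{lem:moments} in each phase, conditionally on $\cF_{\tau_i}$, with the error set to zero from time $\tau_{i+1}$ on.
By H\"older's inequality, for $q\in(0,1]$,
\begin{equation}\label{eq:total}
\Ex\sum_{k\ge\tau_1}r_k^q\le Cq^{-m-1}\sum_{i\ge1}v_i^q\,\Prob(\tau_i<\infty)^{1-q/2}\le Cq^{-m-1}\ell^q .
\end{equation}
Since $Xx_i^*=\phi'(\lambda)$ for every $i$, Lemma~\ref{lem:diss} gives
\begin{equation}\label{eq:rk}
\norm{X\jac^{(k)}-\phi'(\lambda)}+\norm{\jac^{(k+1)}-\jac^{(k)}}\le Cr_k\qquad\text{for }k\ge\tau_1 .
\end{equation}

\emph{Parts (i) and (ii).}
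Part (i) follows from \eqref{eq:init}, \eqref{eq:rk}, and \eqref{eq:total} with $q=1$.
By \eqref{eq:rk}, the number of steps counted in (ii) is at most $\tau_1+\sum_{k\ge\tau_1}(Cr_k/\varepsilon)^q$.
Its expectation is therefore at most $C\ell+Cq^{-m-1}(\ell/\varepsilon)^q$.
Take $q=1/\log(e\ell/\varepsilon)$.

\emph{Part (iii).}
Fix the blocks.
By induction on $k$, the map $\beta^{(k)}$ is continuous and piecewise affine in $e^\lambda$, and $s^{(k)}$ is piecewise constant, each with finitely many pieces.
On an open interval where the signs are constant, \eqref{eq:jac} is the derivative of \eqref{eq:beta}.
So $\jac^{(k)}$ is the weak derivative of $\beta^{(k)}$.

By Lemma~\ref{lem:iter}, part (i) and Tonelli's theorem,
\[
\Ex\sum_{k\ge0}\int_I\Big(\norm{\beta^{(k+1)}-\beta^{(k)}}+\norm{\jac^{(k+1)}-\jac^{(k)}}\Big)d\lambda\le C\int_I\ell(\lambda)^2d\lambda .
\]
The last integral is finite, because $\ell$ has finitely many singularities and they are logarithmic.
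Hence, almost surely, $\beta^{(k)}$ converges in $W^{1,1}(I)$ and its derivatives converge almost everywhere.
On an interval, convergence in $W^{1,1}$ implies uniform convergence to an absolutely continuous limit.

Almost surely, $g_k\to0$ for all rational $\lambda\in I$, so the limit is a solution at these points.
By continuity it satisfies the optimality conditions at every $\lambda\in I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cyclic}}\label{app:cyclic}

\begin{proof}
Take $L_j=H_{jj}$.
The first two claims of Lemma~\ref{lem:iter} do not depend on the order of the updates.
So for small $c_*$, the whole epoch stays within $c_0\Delta$ of a single solution.
Let $x^*$ be the vector given by Lemma~\ref{lem:fixed} for that solution.
By \eqref{eq:fixed}, $x^*$ is supported in $A$ and is fixed by every update with the frozen signs.

The error $e=\jac-x^*$ is supported in $A$.
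Updating $j\in A$ subtracts $X_j^\top Xe/\norm{X_j}^2$ from $e_j$, and thus replaces $Xe$ by $P_jXe$.
This proves the stated inequality.

If $P_{j_h}\cdots P_{j_1}$ preserves the norm of a vector, then every factor fixes that vector, so it is orthogonal to the columns of $X_A$.
Hence $C_A<1$.
Finally, the change in $\jac$ during an epoch is at most $C\norm{Xe}$, with $e$ taken at the start of the epoch.
So $\jac^{(k)}$ converges linearly.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kink}}\label{app:kink}

\begin{proof}
The map $\Sol$ is locally bounded and has closed graph, so $\hat c$ is continuous.
Near $\lambda$, all solutions are therefore supported in $E$ and satisfy $\sigma_j\hbeta_j\ge0$.
Since $X_E$ is injective, the solution is unique and continuous there.

Fix $a\in\R^r$, and put $x_k=\jac^{(k)}a$ and $b=\sigma\odot\dot t$.
By Lemma~\ref{lem:iter} and continuity, there is $g_*>0$ such that $g_k\le g_*$ implies
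\begin{equation}\label{eq:signs}
s^{(k)}_j=\sigma_j\ \text{ on }S,\qquad s_j^{(k)}\in\{0,\sigma_j\}\ \text{ on }E\setminus S,\qquad s^{(k)}_j=0\ \text{ on }E^c .
\end{equation}
Wait until the gap is at most $g_*$, and then until every coordinate has been updated once more.
Call the resulting stopping time $\tau$.
By Lemma~\ref{lem:iter} and the independence of the blocks, $\Prob(\tau>k)\le C\rho^k$.
For $k\ge\tau$, \eqref{eq:signs} holds and $x_k$ is supported in $E$.
For vectors supported in $E$ we have $V(x)\le C\norm x_H^2$.
So \eqref{eq:drift} gives
\begin{equation}\label{eq:contr}
\Ex_kV(x_{k+1})\le\rho V(x_k)+C\qquad\text{on }\{\tau\le k\}.
\end{equation}

\emph{Part (i).}
Let $h=\lfloor k/2\rfloor$.
By \eqref{eq:contr} and Proposition~\ref{prop:stab},
\[
\Ex[V(x_k);\,\tau\le h]\le C\rho^{k-h}h^2+C .
\]
By the Cauchy--Schwarz inequality, $\Ex[\norm{x_k};\,\tau>h]\le Ck\rho^{h/2}$.
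Both bounds are uniformly bounded in $k$.

\emph{Part (ii).}
Let $x^*=\hat\jac a$.
The functions $\sigma_j\hbeta_j$ for $j\in E\setminus S$, and $t_j-\sigma_j\hat c_j$ for $j\in E$, are nonnegative near $\lambda$ and vanish at $\lambda$.
Their derivatives therefore vanish at $\lambda$.
So $x^*$ is supported in $S$, and $(Hx^*+b)_E=0$.

By \eqref{eq:signs}, $e_k=x_k-x^*$ follows \eqref{eq:hom} for $k\ge\tau$.
Lemma~\ref{lem:energy} then gives $\Ex_kV(e_{k+1})\le\rho V(e_k)$ on $\{\tau\le k\}$.
Splitting as in part (i) gives $\Ex\norm{e_k}\le C(1+k)\rho^{k/4}$, which proves the claim.

\emph{Part (iii): averaged equations.}
We condition on $\cF_\tau$ and consider times $k\ge\tau$.
Since $(x_k+\delta)_j=0$ whenever $s_j^{(k)}=0$, the sum in \eqref{eq:forced} equals $b^\top(x_k+\delta)$.
Also $\Ex_kx_{k+1}=x_k+\theta\delta$.
So the function $U(x)=V(x)+2b^\top x$, which is bounded below, satisfies the first of the two relations
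\begin{equation}\label{eq:U}
\begin{aligned}
\Ex_kU(x_{k+1})&\le U(x_k)-2\theta\,x_k^\top(Hx_k+b),\\
\Ex_k(x_{k+1})_j&=(x_k)_j-\theta\,(Hx_k+b)_j/L_j\qquad(j\in S).
\end{aligned}
\end{equation}
The second holds because the coordinates in $S$ are always active.

To sum these relations we need a moment of order above two.
Let $Y_k=1+V(x_k)$.
There is a constant $C_1$ with $Y_{k+1}\le C_1Y_k$ for every realization.
Choose $\eta\in(0,1]$ such that $C_1^\eta\rho<1$, with $\rho$ as in \eqref{eq:contr}.
Then, for some $\rho'<1$,
\[
\Ex_kY_{k+1}^{1+\eta}\le C_1^\eta Y_k^\eta(\rho Y_k+C)\le\rho'Y_k^{1+\eta}+C .
\]
So the martingale differences $\xi_k$ of $U(x_k)$ and of $x_k$ are bounded in $L^{1+\eta}$.
For martingale differences with $\sum_kk^{-1-\eta}\Ex|\xi_k|^{1+\eta}<\infty$, one has $\frac1k\sum_{i<k}\xi_i\to0$ almost surely \citep[Thm.~2.18]{HallHeyde80}.
Moreover $x_k/k\to0$ almost surely, because $\sum_k\Ex\norm{x_k}^2/k^2<\infty$.

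Now sum \eqref{eq:U}, divide by $k$, and use the convexity of $x\mapsto x^\top(Hx+b)$.
The terms before $\tau$ are negligible.
For $\bar x_k=\bar\jac^{(k)}a$ we obtain, almost surely,
\[
\limsup_k\ \bar x_k^\top(H\bar x_k+b)\le0,\qquad(H\bar x_k+b)_S\to0,\qquad(\bar x_k)_{E^c}\to0 .
\]
Since $H_{E,E}\succ0$, the sequence $(\bar x_k)$ is bounded.

Let $\bar x$ be a cluster point.
The vector $\hat\jac^Sa$ is supported in $S$, and $(H\hat\jac^Ea+b)_E=0$. Hence
\[
(\bar x-\hat\jac^Sa)^\top H(\bar x-\hat\jac^Ea)=(\bar x-\hat\jac^Sa)^\top(H\bar x+b)=\bar x^\top(H\bar x+b)\le0 .
\]
Almost surely this holds for all rational $a$, and \eqref{eq:ball} follows by continuity.
We have also shown that the columns of $\bar\jac-\hat\jac^S$ lie in
\[
G=\{x:x_{E^c}=0,\ (Hx)_S=0\},
\]
a subspace of dimension $|E\setminus S|$.

\emph{Part (iii): the Clarke Jacobian.}
If $E=S$, then $\bar\jac=\hat\jac^S$, and $\hbeta=\beta^S$ near $\lambda$.

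Suppose $E\setminus S=\{j\}$, and let $v$ span $G$, normalized by $\sigma_jv_j=1$.
Then $\beta^E-\beta^S=\omega v$, where $\omega=\sigma_j\beta_j^E$ is affine in the penalty levels and vanishes at $\lambda$.
Moreover,
\[
t_j-\sigma_jc_j(\beta^S)=\sigma_j\big(c_j(\beta^E)-c_j(\beta^S)\big)=-\omega\norm v_H^2 .
\]
So near $\lambda$, the vector $\beta^E$ is optimal where $\omega\ge0$, and $\beta^S$ is optimal where $\omega\le0$.
In other words, $\hbeta=\beta^S+\omega_+v$.
Its Clarke Jacobian is $\hat\jac^S+[0,1]\,vw^\top=[\hat\jac^S,\hat\jac^E]$, where $w=\nabla\omega(\lambda)$.

Write $\bar\jac-\hat\jac^S=vz^\top$.
Then \eqref{eq:ball} reads $(z^\top a)\,((z-w)^\top a)\le0$ for all $a$.
Taking $a\perp w$ shows that $z$ is a multiple of $w$.
Taking $a=w$ then shows that $z\in[0,1]\,w$.

\emph{Generic data.}
For almost every $X$, the columns are in general position, and then $X_E$ is injective for the Lasso at every $y$ and $\lambda$ \citep[Sec.~2.2]{Tibshirani13}.
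Fix such an $X$, and suppose that at some $\lambda$ the set $E\setminus S$ contains two indices $i\ne j$.
Then $\hbeta_i=\hbeta_j=0$.
So the surjective linear map $y\mapsto(H_{E,E}^{-1}X_E^\top y/n)_{\{i,j\}}\in\R^2$ sends $y$ into the span of the single vector $(H_{E,E}^{-1}\sigma_E)_{\{i,j\}}$.
This confines $y$ to a proper subspace that does not depend on $\lambda$.
There are finitely many choices of $(E,\sigma,i,j)$, so the set of such $y$ is Lebesgue null.
\end{proof}

\end{document}
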